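# Time Scaling in Parallel Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) is run on many threads in order to reach a good decision sooner. Cheng et al. recently showed that $n$ simulations of pUCT build a tree of depth $\Theta(\sqrt n)$, and that $o(\sqrt n)$ threads preserve this order. Their result suggests that a polynomial speedup is available without loss. We prove that in the worst case it is not, and we determine the speedup that is. For an exploration schedule $c(m)=m^{\alpha+o(1)}$ with $0\le\alpha<1/2$, which covers AlphaZero and MuZero, the optimal speedup with $n^{\Theta(1)}$ threads is

$$\exp\left(\Theta\left(\frac{(\log\log n)^2}{1-2\alpha}\right)\right).$$

The limit applies to decision quality and to every parallel algorithm. We construct games with uniform priors and depth $n^{o(1)}$ in which sequential pUCT always finds the winning move, while any search that is polynomially faster does essentially no better than a coin toss. The matching algorithm reproduces the sequential tree exactly. We also show that a single processor can execute pUCT exactly in $n^{1+o(1)}$ time on every tree, with or without unit virtual loss. The standard implementation takes $\Theta(n^{3/2})$ time in the regime of Cheng et al. and $\Theta(n^2)$ in the worst case.

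## 1 Introduction

Monte Carlo Tree Search [1, 2] turns computation into better decisions. With the pUCT selection rule [3], it is the planner inside AlphaZero and MuZero [4, 5]. Each simulation ends with a call to an evaluator, usually a neural network, and the result steers the next simulation. Hardware, however, is much better at evaluating many positions together than one after another. Practical systems therefore run many threads on one tree [6] and accept some loss of strength [7].

Cheng, Tsai, Hong and Kandemir [8] studied this practice through the shape of the tree. For a constant exploration coefficient, and assuming that value estimates converge, they proved that the depth is $\Theta(\sqrt n)$. Under a model of contention, they showed that $T=o(\sqrt n)$ threads leave this order unchanged. Two predictions about running time follow naturally. First, a known tree of size $n$ and depth $\sqrt n$ can be evaluated in $O(n/T+\sqrt n)$ parallel rounds [9], so one expects linear speedup up to about $\sqrt n$ threads. Second, every simulation walks down the tree, so one expects the tree operations to cost $n^{3/2}$ in total.

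The shape of the tree does not settle either question. A parallel search can build a tree of the right depth in the wrong place, and a sequential search may not need to walk along its paths. To our knowledge, it was not known how much time any parallel algorithm can save while matching the decisions of pUCT, or how the answer depends on exploration. Cheng et al. list a quantitative account of the interaction between exploration and parallelism as an open direction.

We answer these questions in the worst case, and both predictions fail.

- **Polynomial speedup is impossible.** With polynomially many threads, matching the decisions of pUCT takes $n^{1-o(1)}$ rounds (Theorem 2). No choice of exploration coefficient, virtual loss or search algorithm avoids this.
- **The limit is attained**, up to an absolute constant in the exponent of the speedup. A nested form of speculation returns the exact sequential tree for every evaluator (Theorem 3). The two bounds together give the optimal speedup for each exploration schedule (Theorem 1).
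- **Tree operations take almost-linear time**, whatever the depth (Theorem 4).

In particular, the worst-case running time of pUCT is $n^{1\pm o(1)}$ both on one processor and on polynomially many. None of these results assumes value gaps or convergence of value estimates.

## 2 Background

### 2.1 pUCT Formula

An *instance* is a rooted game tree with a deterministic evaluator. Every node has at most $b$ actions, where $b\ge3$ is a constant. A nonterminal node $s$ belongs to Max, with sign $\sigma(s)=1$, or to Min, with sign $\sigma(s)=-1$. Single-agent problems have only Max nodes.

Evaluating $s$ returns a value in $[-1,1]$ from the viewpoint of Max and reports whether $s$ is terminal. At a terminal node, the value is the true payoff. Otherwise the evaluator also returns $\sigma(s)$ and a prior $P(s,\cdot)$ on the actions.

**Definition 1 (pUCT).** A simulation starts at the root and repeatedly takes an action maximizing the *score*

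$$\sigma(s)\,Q(s,a)+P(s,a)\,\frac{F(N(s))}{1+N(s,a)},\qquad F(m):=c(m)\sqrt m. \tag{1}$$

It stops at the first node that is terminal or previously unvisited, and records that node's value on every edge it took. Here $N(s,a)$ counts the values recorded on an edge, $Q(s,a)$ is their mean (zero if there are none), and $N(s)=\sum_aN(s,a)$. The *move* after $n$ simulations is the most visited root action. Ties follow a fixed order of the actions.

### 2.2 Parallel MCTS

We measure parallel time by the number of evaluator calls that must be made in sequence.

**Definition 2 (Parallel search).** A *parallel search with $T$ threads* works in rounds. In each round it names at most $T$ nodes by their action sequences and receives their evaluations. It may use randomness and unlimited computation between rounds.

This model includes root, leaf and tree parallelization [6], as well as algorithms unrelated to MCTS. It also includes asynchronous threads. If an evaluation takes at least one time unit, then evaluations started in the same half-open unit interval cannot depend on each other, so they form a round.

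Section 5 also considers tree-parallel search with *unit virtual loss*. A simulation stops at the first node that is terminal or whose evaluation has not returned. It immediately records, on each edge it took, one visit with value $-1$ for the player to move. Its backup later replaces this placeholder by the true value. Selections and backups are atomic and may be interleaved arbitrarily.

## 3 Related Work

Existing theory for parallel MCTS concerns particular families of algorithms. Liu et al. [10] give necessary conditions for vanishing excess regret and bound the regret of WU-UCT on trees of depth two. Oren et al. [11] show that a particle-based search keeps the policy-improvement interpretation of MCTS. Cazenave [12] separates a cache of evaluations from the search statistics, as our algorithm also does, and Speculative MCTS [13] overlaps the searches for consecutive moves. The closest work is [8]. Our Lemma 2 adapts its score comparison, and its $O(\log\log n)$ bound on chains of suboptimal actions suggested the number of scales in our results. The same repeated square root underlies the doubly exponential regret bounds of [14, 15].

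In classical search, Karp and Zhang obtained near-linear speedups for branch-and-bound on trees that are large relative to their depth [16]. Parallel evaluation of AND/OR trees has been studied through both algorithms [17] and lower bounds [18]. Hiding a long secret that can be learned only one block at a time is a standard way to bound adaptivity [19, 20], and we apply it recursively. The difficulty specific to pUCT is that it averages values and never stops exploring, yet must solve the hard games with little overhead. The analysis of our algorithm uses Graham's list-scheduling argument [21].

The cost of selection is a recognized bottleneck in deep searches [22], and the usual worst-case bound for $n$ simulations is $O(n^2)$ [11]. Bilevel MCTS [22] and recursive MCTS [23] run faster by changing which nodes are expanded. Our data structure leaves the search unchanged. It combines heavy paths [24], kinetic tournaments [25] and bounds on Davenport–Schinzel sequences [26]. For linear functions, tournaments with range updates are known in the programming-contest literature as kinetic segment trees. The functions arising from pUCT are nonlinear and require a different count of events.

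## 4 Characterization of the Optimal Speedup

We state the main result first, followed by its two halves in Sections 4.1 and 4.2. All proofs are in Appendix A.

**Assumption 1 (Regularity).** The schedule $c$ is positive and nondecreasing, and $c(m)=m^{\alpha+o(1)}$ for some $0\le\alpha<1/2$. For a fixed $p\in(0,1/3]$, we call an instance *regular* if every nonterminal node has at least two actions with prior at least $p$.

Throughout, "sufficiently large" may depend on $c$, $b$ and $p$, but not on the instance.

**Definition 3 (Optimal speedup).** Let $R(n,T)$ be the least $R$ for which some parallel search with $T$ threads and $R$ rounds has the following guarantee: on every regular instance, with probability at least $2/3$, it outputs the move of sequential pUCT after $n$ simulations. The *optimal speedup* is $S(n,T)=n/R(n,T)$.

**Theorem 1 (Optimal speedup).** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$. For all sufficiently large $n$ and all $n^{\epsilon}\le T\le n^{1/\epsilon}$,*

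$$\frac1{16}\cdot\frac{(\ln\ln n)^2}{1-2\alpha}\ \le\ \ln S(n,T)\ \le\ 27\cdot\frac{(\ln\ln n)^2}{1-2\alpha}. \tag{2}$$

*Remark 1.* Exploration and parallelism enter (2) in different ways. A node with $m$ visits must give an alternative action on the order of $F(m)$ of them. Iterating $F$ brings $n$ down to a constant in $\Theta(\ln\ln n/(1-2\alpha))$ steps, so the schedule determines a number of scales. Threads gain a factor polylogarithmic in $T$ at each scale, and these gains multiply.

**Example 1 (AlphaZero and MuZero).** A constant coefficient and the logarithmic MuZero schedule both have $\alpha=0$. Their optimal speedup is $(\log n)^{\Theta(\log\log n)}$, whether $T=n^{0.01}$ or $T=n^{100}$.

### 4.1 Limits of Parallelism

**Theorem 2 (Limit on speedup).** *Suppose Assumption 1 holds. For all sufficiently large $n$ and every $T\ge1$, there is a distribution over finite alternating games with payoffs $\pm1$ such that:*

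1. *Every nonterminal node has two or three actions and a uniform prior. The depth is at most $n^{o(1)}\ln(2T)$. The root has two moves, exactly one of which wins.*
2. *On every game in the support, sequential pUCT plays the winning move after $n$ simulations.*
3. *Every parallel search with $T$ threads and at most*
$$n\big/(\ln nT)^{26\ln\ln n/(1-2\alpha)} \tag{3}$$
*rounds plays the winning move with probability at most $1/2+1/n$.*

*Remark 2.* In these games, Max must follow a secret line. At each step, Min may challenge the latest choice by entering a smaller game of the same kind. Sequential pUCT solves the challenges along the line. A parallel search cannot work on challenges more than $O(\log nT)$ steps ahead, because it does not know where they are.

**Corollary 2.1.** *Fix $\epsilon\in(0,1)$ and let $T=\lceil n^\epsilon\rceil$. On the games of Theorem 2, tree-parallel pUCT run for $O(n/T)$ rounds finds the winning move with probability at most $1/2+o(1)$. This holds for every exploration coefficient and every virtual loss, even if they are tuned to the distribution.*

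*Remark 3.* The corollary includes $\epsilon<1/2$, the range in which [8] finds the order of the depth unchanged. It does not contradict that result, whose assumptions on value gaps and uniform convergence are not imposed here.

### 4.2 Nested Speculation

The search below a node depends on the rest of the tree only through the number of visits the node receives. It can therefore be run ahead of time, and so can the searches inside it.

**Definition 4 (Nested speculation).** Fix integers $M$ and $D$, and keep all evaluations in a cache. For a node $u$, *replay* pUCT with $u$ as its root, stopping after $M$ simulations or at the first uncached node. Let $\Gamma(u)$ consist of $u$ and the children of all nodes whose values the replay used. Extend $\Gamma$ to sets by taking unions. In each round, evaluate every uncached node in the $D$-fold iterate $\Gamma^D(\text{root})$.

**Theorem 3 (Exact parallel search).** *Suppose Assumption 1 holds and $\min\{n,T\}$ is sufficiently large. There is a deterministic parallel search with $T$ threads that, on every regular instance, computes the exact tree and statistics of $n$ sequential simulations in at most*

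$$n\exp\left(-\frac{(\ln\ln\min\{n,T\})^2}{15(1-2\alpha)}\right) \tag{4}$$

*rounds. It evaluates a node only after evaluating its parent.*

## 5 Characterization of the Cost of Tree Operations

Section 4 charges only for evaluations. The standard implementation also spends time proportional to the length of each simulated path. In the constant-coefficient regime of [8], there are $\Omega(\sqrt n)$ nodes with at least $n/2$ visits each, and the total cost is $\Theta(n^{3/2})$. With unrestricted priors the tree can be a path, and the cost is $\Theta(n^2)$.

**Definition 5 (Tame rule).** A selection rule is *tame* if its score is $\sigma(s)Q(s,a)+U$, where $U$ is a fixed semialgebraic function of $N(s)$, $N(s,a)$, $P(s,a)$ and $\ln(N(s)+\nu)$, for a constant $\nu>0$.

**Example 2.** Expressions built from arithmetic, roots and case distinctions are semialgebraic. Hence UCT is tame, and so is pUCT with a constant coefficient, a rational power of $m$, or the MuZero schedule.

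**Theorem 4 (Almost-linear time).** *For every tame rule, $n$ simulations can be executed exactly, online and deterministically, in total time*

$$n\exp\left(O\left(\sqrt{\log n\,\log\log n}\right)\right)=n^{1+o(1)}, \tag{5}$$

*excluding evaluator calls. Real arithmetic, comparisons and logarithms are counted at unit cost. The bound holds for all trees, priors and returned values. It also holds with unit virtual loss, for any number of threads and any interleaving.*

*Remark 4.* Along a path, the test of whether a side action overtakes the main action can be written so that a backed-up value shifts all tests of one player by the same amount. Future values therefore do not affect which test is closest to failing. This allows the comparisons between tests to be scheduled in advance.

**Corollary 4.1.** *Suppose an evaluation takes unit time and $c$ is constant or the MuZero schedule. For every number of processors $1\le T\le n^{O(1)}$, the optimal worst-case time to compute the move of pUCT on regular instances is $n^{1\pm o(1)}$.*

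## 6 Concluding Remarks

We determined the optimal speedup of pUCT with polynomially many threads, up to an absolute constant in the exponent, and gave an exact implementation that runs in almost-linear time. In the worst case, the depth of the tree predicts neither cost.

The results are asymptotic, and we make no claim about their size at practical budgets. The hard games have an evaluator that is uninformative away from terminal nodes. Theorem 2 thus shows that any guarantee of polynomial speedup needs assumptions on the values as well as on the priors and the depth. Theorem 3 counts rounds and does not charge for replays. Our model excludes transpositions and the running min–max normalization of MuZero. Two questions remain open: the exact constant in (2), and the weakest condition on evaluator accuracy that restores polynomial speedup.

## A Proof

We first record three facts about sequential pUCT. The *run from $u$* is the search with $u$ as its root. Let $W_u(k)$ be the sum of the values returned by its first $k$ simulations, and put $\mu_u(k)=W_u(k)/k$ and $\mu_u(0)=0$. The first simulation evaluates $u$ itself, so $N(u)=k-1$ after $k\ge1$ visits to a nonterminal node $u$.

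**Lemma 1 (Locality).** *In any sequential search, once $u$ has received $k$ visits, its subtree is in the same state as after $k$ simulations of the run from $u$. In particular, the edge into $u$ has mean $\mu_u(k)$.*

*Proof.* Rule (1) reads only the edges leaving the current node. Edges below $u$ change only during visits to $u$. The claim follows by induction on $k$. □

**Lemma 2 (Forced exploration).** *Under Assumption 1, if $N(s)=m$ is sufficiently large and $P(s,a)\ge p$, then*

$$1+N(s,a)\ \ge\ \tfrac p3\,F(\lceil m/b\rceil-1)=m^{1/2+\alpha-o(1)}.$$

*Proof.* Consider the last selection of the most visited action at $s$. The parent count at that time was some $m'\ge\lceil m/b\rceil-1$, and the selected action had score at most $1+bF(m)/m\le2$. The score of $a$ was at least $-1+pF(m')/(1+N(s,a))$, where $N(s,a)$ is its final count. Comparing the two scores gives the claim. □

**Lemma 3 (Witness).** *Let $u$ have sign $\sigma$ and at most three children. Let $1\le k_0\le k$ and $\theta\in[-1,1]$. Suppose that one child, the witness, has current mean $\mu$ with $\sigma\mu\ge\theta$ whenever $u$ has between $k_0$ and $k$ visits. Then*

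$$\sigma W_u(k)\ge\theta k-2k_0-2F(k)-4. \tag{6}$$

*If $k_0=1$, and another child $s$ has $k_s$ visits when $u$ has $k$, then also*

$$\sigma W_s(k_s)\ge\theta k_s-F(k)-2. \tag{7}$$

*Proof.* Suppose $s$ is selected by one of the simulations $k_0+1,\dots,k$. Just before its last selection it has $i=k_s-1$ visits, and its score is at least that of the witness. Hence $\sigma\mu_s(i)+F(k)/(1+i)\ge\theta$, which gives $\sigma W_s(i)\ge\theta i-F(k)$. The last value, multiplied by $\sigma$, is at least $-1\ge\theta-2$. This proves (7) for such a child. If $k_0=1$, any other child has $k_s=0$, and (7) is trivial.

For (6), the witness contributes at least $\theta$ per visit. At most two other children are selected after simulation $k_0$, and they satisfy (7). The remaining children and $u$ itself account for at most $k_0$ values, each contributing at least $\theta-2$. □

### A.1 Limits of Parallelism

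In this subsection, all priors are uniform on two or three actions. Once $F(N(u))>6$, an unvisited action outscores every visited one. Hence there is a constant $k_*\ge1$ such that all children of a node with $k_*$ visits have been visited. Put

$$\beta=\frac{1-2\alpha}{4},\qquad E(k)=2F(k)+2k_*+4=k^{1-2\beta+o(1)}.$$

Call an integer *full* if it equals $2^i-1$ for some $i\ge1$. For full $K$ and $z=\pm1$, the *delay tree* $\mathcal D(K,g,z)$ is the complete binary tree with $K$ internal nodes and alternating players. Its internal nodes have value $g$, and its leaves are terminal with payoff $z$.

**Lemma 4.** *If $0\le g<\min\{1,c(1)\}/4$, then the first $K$ simulations in $\mathcal D(K,g,z)$ evaluate its internal nodes. Moreover, $zW(k)\ge k-2K$ for all $k$.*

*Proof.* The second claim holds because at most $K$ simulations return a value other than $z$.

We prove the first by induction, the case $K=1$ being trivial. Let $K=2K'+1$. While both children of the root have at most $K'$ visits, each visited child has mean $g$. When the counts are $1$ and $0$, the unvisited child is selected, since $g+c(1)/4<c(1)/2$. When they are positive and unequal, the less visited child is selected. Thus the counts stay within one of each other until both equal $K'$. □

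**Parameters.** The construction uses positive integers $J$, $1/\delta$, $\ell_1,\dots,\ell_J$ and a full integer $K_0$. Define

$$\eta_j=4(j+1)\delta,\qquad g_j=\eta_j-\delta,\qquad M_0=K_0/\delta.$$

For $j\ge1$, let $K_j$ be the least full integer with $K_j\ge M_{j-1}$, and let $M_j=96\ell_jK_j/\delta$. Note that $K_j\le2M_{j-1}$. We will choose the parameters so that

- (i) $\eta_J\le\min\{1,c(1)\}/4$;
- (ii) $K_0\ge k_*$, and $E(k)/k\le k^{-\beta}\le\delta$ for all $k\ge K_0$;
- (iii) $48\,\ell_jK_{j-1}^{-\beta}\le\delta$ for $1\le j\le J$.

**Gadgets.** We define a random game $\mathcal G_j(z)$ of *level* $j$ and *sign* $z=\pm1$. Its root belongs to Max, and it has a distinguished set of leaves called its *key*. The game $\mathcal G_0(z)$ is $\mathcal D(K_0,0,z)$, and its key is the set of all its leaves.

For $j\ge1$, draw a uniform *secret* $\xi\in\{0,1\}^{\ell_j}$. The following nodes are indexed by binary strings $w$, and the root is $x_\emptyset$.

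- For $|w|<\ell_j$, the Max node $x_w$ has value $0$ and three children: $y_{w0}$, $y_{w1}$, and a *lure* $\mathcal D(K_j,g_j,-1)$.
- For $1\le|w|\le\ell_j$, the Min node $y_w$ has value $0$ and two children: $x_w$ and a *test*. The test is a gadget of level $j-1$ with independent randomness. Its sign is $+1$ if $w$ is a prefix of $\xi$, and $-1$ otherwise.
- For $|w|=\ell_j$, the node $x_w$ is the root of $\mathcal D(K_j,g_j,z)$ if $w=\xi$, and of $\mathcal D(K_j,g_j,-1)$ otherwise. The key is the set of leaves below $x_\xi$.

The *main line* is the path $u_0,\dots,u_{2\ell_j}$ from $x_\emptyset$ to $x_\xi$. A *side branch* is a child of some $u_i$, with $i<2\ell_j$, other than $u_{i+1}$. By induction, a player who leaves the main line loses, so $\mathcal G_j(z)$ has minimax value $z$. Only leaf payoffs are random, and changing $z$ changes only the payoffs of the key.

**Lemma 5 (pUCT solves the gadgets).** *Assume (i)–(iii). For every outcome of $\mathcal G_j(z)$, the means of its root satisfy*

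- (A) $z\mu(k)\ge-\eta_j$ *for all* $k$;
- (B) $|\mu(k)|\le\eta_j$ *for* $k\le K_j$;
- (C) $z\mu(k)\ge1-\eta_j$ *for* $k\ge M_j$.

*Proof.* Level $0$ follows from Lemma 4. For $j\ge1$, assume the lemma for the tests, and abbreviate

$$\ell=\ell_j,\quad K=K_j,\quad g=g_j,\quad m=M_{j-1},\quad\eta=\eta_{j-1},\quad\varepsilon=K_{j-1}^{-\beta}.$$

Then $g=\eta+3\delta$ and $K_0\le K_{j-1}\le m\le K$. For $k\ge K_{j-1}$, condition (ii) gives $E(k)/k\le\varepsilon\le\delta$.

**(a) Small counts.** Let $u$ be one of the nodes $x_w$ or $y_w$, and let $k\le K_{j-1}$. By Lemma 1, the first $k$ values of its run consist of zeros, initial segments of runs of tests, and initial segments of runs of delay trees of size $K$. Property (B) for the tests and Lemma 4 give

$$|\mu_u(k)|\le g\qquad(k\le K_{j-1}). \tag{8}$$

**(b) Wrong choices are refuted.** Suppose $w$ is not a prefix of $\xi$, and write $y=y_w$. We claim that, for all $k$,

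$$\mu_y(k)\le g,\qquad -W_y(k)\ge(1-\eta)k-4m-E(k). \tag{9}$$

The test of $y$ has sign $-1$, so by (A) its mean never exceeds $\eta$. Lemma 3, with this witness, $\theta=-\eta$ and $k_0=1$, gives $\mu_y(k)\le\eta+E(k)/k$. Together with (8), this proves the first inequality.

For the second, we first show that $\mu_{x_w}(m)\ge g-\delta$. If $|w|=\ell$, this follows from Lemma 4. Otherwise apply Lemma 3 at $x_w$, with the lure as witness, $\theta=g$ and $k_0=k_*$.

Now suppose that $x_w$ has exactly $m$ visits while the test has fewer than $m$. The score of $x_w$ at $y$ is then at most

$$-g+\delta+F(2m)/m\le-g+2\delta<-\eta,$$

whereas the test has score at least $-\eta$. So $x_w$ cannot receive visit $m+1$ before the test has $m$ visits. Hence the test has at least $m$ visits once $y$ has $2m+1$.

By (C) for the test, Lemma 3 now applies at $y$ with $\theta=1-\eta$ and $k_0=2m+1$. This proves the second inequality of (9) for $k>2m$. For $k\le2m$, it follows from $-W_y(k)\ge-k$.

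**(c) Proof of (A).** We show by backward induction on $i$ that

$$z\mu_{u_i}(k)\ge-g-(2\ell-i)\varepsilon\qquad\text{for all }k. \tag{10}$$

This holds for $i=2\ell$, since every value in the subtree of $x_\xi$ is $g$ or $z$. Let $i<2\ell$.

If $u_i$ has sign $-z$, every side branch at $u_i$ satisfies $z\mu\ge-g$ at all times. Indeed, for $z=1$ the side branch is a test of sign $+1$, and (A) applies. For $z=-1$ the side branches are a lure, whose values are $g$ or $-1$, and a wrong choice, which satisfies (9). The mean of $u_i$ is a weighted average of these means, the mean of $u_{i+1}$, and zero. Thus (10) holds.

If $u_i$ has sign $z$, use (8) when $k\le K_{j-1}$. For larger $k$, apply Lemma 3 with witness $u_{i+1}$ and $k_0=1$. The bound for $u_{i+1}$ worsens by at most $E(k)/k\le\varepsilon$, which gives (10).

By (iii), $2\ell\varepsilon\le\delta$. Hence every node of the main line satisfies $z\mu\ge-\eta_j$ at all times. In particular, (A) holds.

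**(d) Proof of (B).** By Lemma 4, the first $K$ simulations do not reach the key, so they are the same for both signs. Property (A) for both signs gives (B).

**(e) Proof of (C).** Let the root have $k\ge M_j$ visits. Let $s$ be a side branch or $x_\xi$, with $k_s$ visits and minimax value $z_s$. Then

$$z_sW_s(k_s)\ge(1-\eta)k_s-4K-E(k). \tag{11}$$

For delay trees, this follows from Lemma 4, and for wrong choices from (9). For tests, it follows from (C) when $k_s\ge m$ and is trivial otherwise.

If $z_s=-z$, then $s$ hangs from a main-line node of sign $z$. Part (c) and (7) give $zW_s(k_s)\ge-\eta_jk_s-E(k)$. Adding (11) and using $1-\eta-\eta_j\ge1/2$ yields $k_s\le8K+4E(k)$. Since $zW_s(k_s)\ge-k_s$, we obtain

$$zW_s(k_s)\ge(1-\eta)k_s-16K-8E(k).$$

By (11), this also holds when $z_s=z$. It holds trivially for the single zero value contributed by each visited node among $u_0,\dots,u_{2\ell-1}$.

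The $k$ values of the run are thus divided among at most $3\ell+1+2\ell\le6\ell$ parts, each obeying this bound. Summing, and using (iii) and the definition of $M_j$, gives

$$z\mu(k)\ge1-\eta-\frac{96\ell K}{k}-48\ell\varepsilon\ge1-\eta-2\delta\ge1-\eta_j.\qquad\square$$

**Lemma 6 (Keys are found slowly).** *Suppose $\ell_j=\lambda B_j$ for positive integers $\lambda$ and $B_j$, and put $r_j=B_1\cdots B_j$. Fix $z$, and consider a parallel search that makes at most $q$ queries on every input. On $\mathcal G_j(z)$, it queries the key before round $r_j$ with probability at most*

$$\pi_j:=j\,\ell_1\cdots\ell_j\;q\,2^{-\lambda}.$$

*Proof.* We may assume that the search is deterministic. Rounds are numbered from $1$ and $r_0=1$, so level $0$ is trivial. Let $j\ge1$. Call a test *true* if its index $w$ is a prefix of $\xi$, and call $|w|$ its depth.

A true test is *fast* if its key is queried during the $r_{j-1}-1$ rounds that begin with the first query inside that test. Condition on $\xi$ and on the randomness of all other tests. Until that first query, the execution is independent of the test's own randomness. From then on, it is a search of a fresh gadget of level $j-1$. By induction, each true test is fast with probability at most $\pi_{j-1}$.

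For $0\le i<B_j$, let $Z_i$ be the union of the gadget's key and the keys of the true tests of depth greater than $i\lambda$. Let $I_i$ be the input obtained by setting all payoffs in $Z_i$ to $-1$. This input depends only on the randomness of the tests and the first $i\lambda$ bits of $\xi$.

Let $Y_i$ be the subtree of $y_w$, where $w$ is the prefix of $\xi$ of length $(i+1)\lambda$. Let $A_i$ be the event that the execution on $I_i$ ever queries $Y_i$. That execution is independent of the last $\lambda$ bits of $w$, and the $2^\lambda$ candidate subtrees are disjoint. Hence $\Pr(A_i)\le q2^{-\lambda}$.

Except with probability at most $\ell_j\pi_{j-1}+B_jq2^{-\lambda}\le\pi_j$, no true test is fast and no $A_i$ occurs. Assume this holds. Let $\tau_i$ be the first round in which the real execution queries $Z_i$, with $\tau_i=\infty$ if there is none, and put $\tau_{-1}=0$. Up to and including round $\tau_i$, the real execution makes the same queries as the execution on $I_i$. It therefore avoids $Y_i$, which contains the gadget's key.

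If $\tau_i$ is finite, it follows that round $\tau_i$ queries the key of a true test of depth greater than $i\lambda$. This test was first queried after round $\tau_{i-1}$: for $i=0$ this is trivial, and for $i\ge1$ the test lies in $Y_{i-1}$. Since the test is not fast, $\tau_i\ge\tau_{i-1}+r_{j-1}$.

Consequently $\tau_{B_j-1}\ge B_jr_{j-1}=r_j$. The gadget's key lies in $Z_{B_j-1}$, so it is not queried before round $r_j$. □

**Proof of Theorem 2.** The root is a Min node. Its two children are independent gadgets $\mathcal G_J(z)$ and $\mathcal G_J(-z)$, where $z$ is uniform. The winning move leads to the gadget of sign $-1$.

*Choice of parameters.* Set

$$J_1=2\lceil3\beta^{-1}\ln\ln n\rceil,\qquad J=J_1+\lceil\ln\ln n\rceil,\qquad\frac1\delta=\left\lceil\frac{16(J+1)}{\min\{1,c(1)\}}\right\rceil,$$

$$\lambda=\lceil\log_2(n^4T)\rceil,\qquad\Lambda=192\lambda/\delta,\qquad H=n^{1/\ln\ln n}.$$

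Let $K_0$ be the least full integer with $K_0\ge\Lambda^{2/\beta}$. Conditions (i) and (ii) hold for large $n$. Put $R^*=n/(4M_0\Lambda^J)$. Uniformly in $T$,

$$\Lambda=(\ln nT)^{1+o(1)},\qquad M_0\le\Lambda^{2/\beta+1},\qquad J\le\frac{25\ln\ln n}{1-2\alpha}+O(1).$$

Hence the quantity (3) is at most $R^*/2$ for large $n$.

If $R^*<1$, Part (3) concerns searches with no rounds. A root with two terminal children in random order then proves the theorem, since (7) with $\theta=0$ limits the losing child to $F(n)+2$ visits. So assume $R^*\ge1$.

For $j=1,\dots,J$ in turn, let $B_j\ge1$ be the largest power of two satisfying

$$B_j\le2\min\{K_{j-1}^{\beta/2},H\}\qquad\text{and}\qquad B_1\cdots B_j\le R^*,$$

and let $\ell_j=\lambda B_j$. Condition (iii) follows from $K_{j-1}^{\beta/2}\ge\Lambda$. Since $M_j\le\Lambda B_jM_{j-1}$, we also have $M_J\le n/4$.

We claim that $r_J>R^*/2$. If not, the second constraint never prevents doubling $B_j$, so $B_j\ge\min\{K_{j-1}^{\beta/2},H\}$ for every $j$. There are two cases.

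- If $K_{J_1}^{\beta/2}\ge H$, then the last $\lceil\ln\ln n\rceil$ factors are each at least $H$. This gives $r_J\ge n>R^*$, a contradiction.
- Otherwise, $K_{j+1}\ge M_j\ge B_jK_{j-1}\ge K_{j-1}^{1+\beta/2}$ for $1\le j<J_1$. Since $\ln(1+\beta/2)\ge\beta/3$, we get $\ln K_{J_1}\ge(1+\beta/2)^{J_1/2}\ge\ln n$. This contradicts $K_{J_1}\le M_J\le n/4$.

*Part (1).* The depth is at most $2\sum_j\ell_j+O(\log n)=O(J\lambda H)$, which is at most $n^{o(1)}\ln(2T)$. The other properties hold by construction.

*Part (2).* Let the losing child $s$ have $k_s$ visits after $n$ simulations. By (A), the winning child is a witness with $\theta=-\eta_J$. So (7) gives $W_s(k_s)\le\eta_Jk_s+F(n)+2$. If $k_s\ge M_J$, then (C) gives $W_s(k_s)\ge(1-\eta_J)k_s$, and hence $k_s\le2F(n)+4$. In either case $k_s\le n/4$ for large $n$, so pUCT plays the winning move.

*Part (3).* The search uses fewer than $r_J\le n$ rounds, so we may take $q=nT$. Since $\ell_1\cdots\ell_J\le M_J\le n$ and $J\le n$, we have $\pi_J\le1/n$. Apply Lemma 6 to each of the two gadgets, conditioning on the other. The probability that either key is queried is at most $2/n$.

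If neither key is queried, the execution is the same for both values of $z$, and its answer is correct for at most one of them. The success probability is therefore at most $1/2+1/n$. □

Corollary 2.1 follows because (3) equals $n^{1-o(1)}$ when $T$ is polynomial in $n$.

### A.2 Nested Speculation

Put $\gamma=(1/2+\alpha)^2$, so that $\gamma<1/2+\alpha$. By convexity of $-\ln$ on $[1/2,1]$,

$$\ln(1/\gamma)\le2\ln2\cdot(1-2\alpha)<1.4\,(1-2\alpha). \tag{12}$$

For a large integer $k$, define $\omega$ by $\gamma^{-\omega}=k/8$, and put $N_1=e^{3\omega/\gamma}$. For $x>1$, let $\psi(x)=x(\ln N_1/\ln x)^\omega$. Let $\phi(x)=x$ for $x\le N_1$ and $\phi(x)=\psi(x)$ for $x>N_1$. Then $\phi(x)\le\psi(x)$ for all $x>1$.

**Lemma 7.** *Let $k$ be sufficiently large, and let $D=1+2k\lceil\log_2M\rceil$. On a regular instance, nested speculation caches all evaluations needed by the first $M$ simulations within $\phi(M)$ rounds. Each round uses at most $(1+bM)^D$ threads.*

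*Proof.* The bound on threads follows from $|\Gamma(u)|\le1+bM$.

Call a node *$d$-active* if it lies in $\Gamma^{D-d}(\text{root})$. The sets $\Gamma(u)$ grow with the cache and contain $u$. Hence a $d$-active node stays $d$-active, and is also $d'$-active for $0\le d'\le d$. If $u$ is $d$-active with $d\ge1$, every node of $\Gamma(u)$ is $(d-1)$-active. An uncached $0$-active node is evaluated in the next round.

Say that $u$ is *solved to $N$* if its replay completes at least $N$ simulations. We prove the following by induction on $0\le i\le\lceil\log_2M\rceil$:

> If $N\le\min\{2^i,M\}$ and $u$ is $(1+2ki)$-active, then $u$ is solved to $N$ within $\phi(N)$ further rounds.

The largest $i$, applied to the root, gives the lemma.

If $u$ is $1$-active, each round evaluates the node for which its replay is waiting. This proves the claim for $N\le N_1$, and in particular for $i=0$. Now let $i\ge1$ and $N>N_1$.

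**(a) Jobs.** Consider the tree after $N$ simulations of the run from $u$. The nodes with more than $N/2$ visits form a path $x_0=u,x_1,\dots,x_\ell$. For nonterminal $x_j$, let $s_j$ be the largest visit count among its children off this path. One of those children has prior at least $p$. For large $k$, the threshold $N_1$ is large, and Lemma 2 gives

$$N^\gamma\le s_j\le N/2,\qquad\sum_js_j\le N,\qquad\ell+1\le2N^{1-\gamma}. \tag{13}$$

*Job $j$* is *done* when $x_j$ is cached and each of its children off the path is solved to its visit count in this tree. When all jobs are done, $u$ is solved to $N$, by Lemma 1.

An undone job is *running* if $x_j$ is cached and its children are $(1+2k(i-1))$-active. By the induction hypothesis, job $j$ is running at the start of at most $\phi(s_j)$ rounds.

**(b) Reaching the undone jobs.** If $x_j$ is cached, its children lie in $\Gamma(x_j)$. Moreover, if jobs $j,\dots,j'-1$ are done, then $x_{j'}\in\Gamma(x_j)$. Indeed, the run from $x_j$ reaches $x_{j'}$ within $N\le M$ simulations, and every evaluation it needs before then belongs to one of those jobs.

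Let $j_1<j_2<\cdots$ be the undone jobs. Applying the two observations alternately shows that $x_{j_t}\in\Gamma^{2t-1}(u)$ whenever $x_{j_1},\dots,x_{j_{t-1}}$ are cached. If $x_{j_t}$ is cached too, its children lie in $\Gamma^{2t}(u)$.

**(c) Counting rounds.** At the start of a round, consider the first $k$ undone jobs, or all of them if fewer remain. By (b), one of three cases holds.

1. One of these jobs has an uncached path node. The first such node is evaluated in this round. There are at most $\ell+1$ such rounds.
2. There are $k$ of these jobs and all are running. There are at most $\frac1k\sum_j\phi(s_j)$ such rounds.
3. Fewer than $k$ jobs are undone and all are running. All jobs then finish within $\max_j\phi(s_j)$ rounds.

We bound the three counts using (13), $\omega\ge1$ and $\gamma\ln N\ge3\omega$.

The ratio $\psi(x)/x^{1-\gamma}$ is increasing for $x\ge N_1$, and equals $e^{3\omega}\ge16$ at $N_1$. So the first count is at most $\psi(N)/8$.

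Since $\ln s_j\ge\gamma\ln N$, the second count is at most $\gamma^{-\omega}\psi(N)/k=\psi(N)/8$.

Finally, $\psi$ is increasing for $x\ge e^\omega$. By Bernoulli's inequality, the third count is at most

$$\psi(N/2)=\frac{\psi(N)}2\left(1-\frac{\ln2}{\ln N}\right)^{-\omega}\le\frac{\psi(N)}{2(1-\omega/\ln N)}\le\frac34\psi(N).$$

The total is at most $\psi(N)=\phi(N)$. □

**Proof of Theorem 3.** Put $L=\ln\min\{n,T\}$, $k=\lfloor L^{2/5}\rfloor$ and $M=\lfloor\exp(L^{1/4})\rfloor$. Lemma 7 then uses $T_0=(1+bM)^D=\exp(O(L^{9/10}))$ threads. In particular, $MT_0=o(T)$ and $M\le n$.

We advance the sequential search in phases of $M$ simulations, the last possibly shorter. The *frontier* consists of the unvisited children of visited nodes, and initially of the root alone. At the start of a phase, apply Lemma 7 simultaneously to the subtree of every frontier node not treated before. Each simulation of the phase either ends at a terminal node visited earlier or passes through one of the frontier nodes. By Lemma 1, all evaluations needed in the phase are therefore cached, and the phase can be executed exactly.

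A phase that treats $f$ nodes takes at most $\phi(M)\lceil fT_0/T\rceil$ rounds. At most $1+bn$ nodes are treated overall. The total number of rounds is thus at most

$$\phi(M)\left(\lceil n/M\rceil+(1+bn)T_0/T\right)\le3n\,\phi(M)/M.$$

We have $\omega=(2/5+o(1))\ln L/\ln(1/\gamma)$ and $\ln\ln N_1=o(\ln L)$. Hence, by (12),

$$\ln\frac M{\phi(M)}=\omega\,(\ln\ln M-\ln\ln N_1)\ge\left(\frac1{14}-o(1)\right)\frac{(\ln L)^2}{1-2\alpha}.$$

This gives (4). Every evaluated node is the root or a child of a cached node. □

**Proof of Theorem 1.** In the stated range, both $\ln\ln(nT)$ and $\ln\ln\min\{n,T\}$ equal $\ln\ln n+O(1)$. Theorem 3 gives the left inequality of (2). The games of Theorem 2 are regular, and in them the move of pUCT is the winning move. Since $1/2+1/n<2/3$, that theorem gives the right inequality. □

### A.3 Tree Operations

Let $X(s,a)=\sigma(s)N(s,a)Q(s,a)$ be the total value of an edge for the player to move. Besides selection, it suffices to support the following *update*: on every edge $(s,a)$ from the root to a given node, add $e\in\{0,1\}$ to $N(s,a)$ and add $w_{\sigma(s)}$ to $X(s,a)$, for given reals $w_1$ and $w_{-1}$. A sequential simulation uses one update, with $e=1$. With unit virtual loss, it uses one with $e=1$ and a later one with $e=0$.

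Write $U(N(s),N(s,a),P(s,a))$ for the bonus of a tame rule. For distinct actions $a$ and $h$ at $s$ with $N(s,h)\ge1$, define the *margin*

$$\begin{aligned}f(t)=(N(s,h)+t)\Big[\,&\sigma(s)Q(s,a)+U\big(N(s)+t,\,N(s,a),\,P(s,a)\big)\\&-U\big(N(s)+t,\,N(s,h)+t,\,P(s,h)\big)\Big]-X(s,h).\end{aligned} \tag{14}$$

A margin is described by constantly many parameters. The value $f(0)$ is a positive multiple of the score of $a$ minus the score of $h$. Give the margin a flag equal to $1$ if $a$ precedes $h$ in the tie order, and $0$ otherwise. Call the margin *open* if $(f(0),\text{flag})\ge(0,1)$ lexicographically. Then $a$ is preferred to $h$ exactly when the margin is open.

An update through the edge $(s,h)$ replaces $f(t)$ by $f(t+e)-w_{\sigma(s)}$. We call this a *shift* with $e$ *ticks*.

**Lemma 8 (Crossings).** *There is a constant $d$ such that, for any two margins $f$ and $f'$, one can partition $\{0,\dots,n\}$ in $O(\log n)$ time into at most $d$ intervals on each of which $f-f'$ has constant sign.*

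*Proof.* The Tarski–Seidenberg theorem [27] states that every first-order condition on real variables, in the language of ordered fields, is equivalent to a Boolean combination of polynomial sign conditions. So the sign of the difference at $t$ is determined by the signs of constantly many functions

$$G(t)=\sum_{i,j}p_{ij}(t)\,\ln^i(t+a_1)\,\ln^j(t+a_2).$$

Here $a_1,a_2>0$, the indices are bounded, and the $p_{ij}$ are polynomials of bounded degree whose coefficients can be computed in constant time.

It suffices to partition $\{0,\dots,n\}$ into $O(1)$ blocks such that $G$ has constant sign on the real interval spanned by each block. We use the classical method of dividing and differentiating [28].

First let $G$ be a polynomial. Constants are trivial. Otherwise, take a partition for its derivative, by induction on the degree. On each spanned interval $G$ is strictly monotone or constant, so binary search splits the block into at most three suitable blocks.

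In general, let $(i,j)$ be the lexicographically largest index with $\bar p:=p_{ij}\not\equiv0$. The function

$$\widetilde G=(t+a_1)(t+a_2)\left(\bar p\,\frac{dG}{dt}-G\,\frac{d\bar p}{dt}\right)$$

has the same form as $G$, with only lexicographically smaller indices from the same bounded range. Take the common refinement of partitions for $\bar p$ and $\widetilde G$. On the interval spanned by a block with more than one point, $\bar p$ does not vanish and $G/\bar p$ is strictly monotone or constant. Binary search again completes the partition. The recursion has bounded depth, so all degrees stay bounded. □

**Lemma 9 (Arrays of margins).** *Consider an initially empty array with $O(n)$ slots and three operations: write or erase the margin in a slot, apply a common shift with at most one tick to a prefix, and find the first open margin. Any $m$ operations with at most $n$ ticks in total can be performed online in time $m\exp(O(\sqrt{\log n\log\log n}))$.*

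*Proof.* **(a) The structure.** Order the occupied slots lexicographically by $(f(0),\text{flag},\text{position})$. The *winner* of a range is its largest slot. A range contains an open margin exactly when its winner is open. When two slots receive the same shifts, their order depends only on the number of ticks, because the added values cancel.

Build a complete binary tree over the slots, allocating its vertices on demand. Each vertex stores its winner with current parameters, a shift not yet passed to its children, and a timer. The timer is the least number of ticks after which, at some vertex of its subtree, the current winners of the two children would change order. By Lemma 8, a vertex can be recomputed from its children in $O(\log n)$ time.

Each operation follows one root-to-leaf path, passing pending shifts down and recomputing vertices on the way back. A prefix shift also fully covers $O(\log n)$ vertices adjacent to this path. If the timer of a covered vertex does not expire, the shift is recorded there in constant time. Otherwise it is applied recursively to both children, and the vertex is recomputed.

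A timer expires only if the winner of some vertex in that subtree changes. The total time is therefore $O(\log^2n)$ per operation and per change of winner.

**(b) Counting changes.** An operation *cuts* a vertex $v$ if it writes or erases a slot below $v$, or shifts some but not all of the slots below $v$. Each operation cuts at most one vertex of each height. Let $C_i$ count the pairs of an operation and a vertex of height $i$ such that the operation cuts the vertex or changes its winner. Then $C_0\le m$.

Fix an integer $r\ge1$ and put $B=2^r$. For a vertex $v$ of height $i\ge1$, consider its descendants at height $i'=\max\{0,i-r\}$, of which there are at most $B$. Before its first cut, $v$ is empty. Divide the later operations into periods. A new period starts with each operation that cuts $v$. One also starts with any operation that would raise above $B$ the number of winner changes among these descendants since the first operation of the current period was completed. Summed over all $v$ of height $i$, the number of periods is at most $m+C_{i'}/B$.

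After the first operation of a period, all slots below $v$ receive the same shifts, and the winner of $v$ is always one of at most $2B$ slots. List the successive winners, omitting immediate repetitions. By Lemma 8, this list has no alternating subsequence of two slots of length $d+1$.

Szemerédi [26] proved that, for fixed $d$, a sequence on $2B$ symbols with no immediate repetition and no such alternation has length $O(B\log^*B)$. So each period contributes at most $\kappa rB$ to $C_i$, for a constant $\kappa\ge1$. Therefore

$$C_i\le\kappa r\,(mB+C_{i'}),\qquad\text{and by induction}\qquad C_i\le m\,2^r(2\kappa r)^{\lceil i/r\rceil}.$$

All heights are $O(\log n)$. Taking $r=\lceil\sqrt{\log n\log\log n}\rceil$ proves the lemma. □

**Proof of Theorem 4.** **(a) Heavy paths.** Every node with $N(s)\ge1$ has one *heavy* action $h$, initially the first action selected there. The other actions are *light*. After an update, a light action $a$ replaces $h$ if $N(s,a)>2N(s,h)$. Between updates, every light edge therefore satisfies $N(s,a)\le\frac23N(s)$. Hence every path from the root in the search tree contains $O(\log n)$ light edges.

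Each maximal path of heavy edges keeps two arrays from Lemma 9, one for each player. They hold the margins (14) of all light actions along the path, in top-down order, with $b$ slots per node. The statistics of the heavy edges are kept in ordinary segment trees with prefix addition. Those of light edges are stored explicitly. Each node records its path and its position on it.

**(b) Selections and updates.** A selection that enters a heavy path follows it until the first node with an open margin, or to its end if there is none. Two array queries locate this node. Unless the simulation stops there, we compute the best action at that node directly and continue from the resulting child. This reproduces the selection rule exactly.

The route of an update meets $O(\log n)$ heavy paths, each in a prefix. On each path, we shift the corresponding prefix of both arrays and rewrite the margins of the node where the route leaves the path. Thus a selection or update uses $O(\log n)$ array operations. Each array receives at most $n$ ticks.

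**(c) Changes of heavy action.** The first selection at a node extends its path by one edge. Now suppose that $a$ replaces $h$ at $s$. We move the part of the path below $s$ into new arrays, and append the path below $a$ in its place, one node at a time. Every visited node is the endpoint of a different simulation, so at most $N(s,h)+N(s,a)\le\frac32N(s,a)$ nodes move.

When $h$ last became heavy, it had the largest count at $s$. Since now $N(s,a)>2N(s,h)$, more than half of the visits to $a$ have occurred since then, all while $a$ was light. We charge the moves to these visits. Each light traversal is charged at most once, for at most three moves. There are $O(n\log n)$ light traversals in total.

The whole search therefore uses $O(n\log n)$ array operations, and Lemma 9 gives (5). □

Corollary 4.1 follows from Theorem 4 for the upper bound and Theorem 2 for the lower bound.
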